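# Worst-case complexity of an adaptive BFGS trust-region method without function evaluations on convex problems

Claude

*Autonomous unpublished manuscript*

**Abstract**
The complexity bounds of Grapiglia and Stella for their adaptive trust-region method are of order $\epsilon^{-2}$, up to a logarithm, and require uniformly bounded model Hessians. Their implementation uses BFGS updates and Steihaug–Toint steps, and enforces no such bound. We study this implementation on convex functions that are bounded below and have a Lipschitz gradient. In fixed dimension, the conservative variant reaches gradient norm $\epsilon$ within $\mathcal O(|\log\epsilon|^2\epsilon^{-4})$ gradient evaluations, and the flexible variant within $\mathcal O(|\log\epsilon|^5\epsilon^{-4})$. We then show that the exponent 4 cannot be lowered. Suppose that there are at least three variables and that the initial scaling coefficient and the conjugate gradient tolerances are below absolute constants. Then both variants need $\Omega(\epsilon^{-4})$ evaluations on a family of convex functions whose Lipschitz constants and initial optimality gaps are bounded independently of $\epsilon$.

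**Keywords** Unconstrained optimization · Trust-region method · BFGS update · Worst-case complexity · Lower bounds

## 1 Introduction

Consider the problem

$$\min_{x\in\mathbb R^n} f(x), \tag{1.1}$$

where $f$ is bounded below and has a Lipschitz gradient. The AdaTrust method of Grapiglia and Stella [7] addresses (1.1) without evaluating $f$. At an iterate $x_k$ with gradient $g_k$, it approximately solves

$$\min_{d}\ g_k^Td+\tfrac12d^TB_kd\quad\text{s.t.}\quad \|d\|\le\Delta_k\equiv\|g_k\|/b_k \tag{1.2}$$

and always accepts the step. The coefficient $b_k$ accumulates gradient norms, as in WNGrad [16]. It never decreases in the *conservative variant*, while the *flexible variant* may reduce it after a sufficient drop in the gradient norm. Under the hypothesis

$$\|B_k\|\le M\quad\text{for all }k, \tag{1.3}$$

it is proved in [7] that the conservative variant reaches $\|g_k\|\le\epsilon$ in $\mathcal O(\epsilon^{-2})$ iterations. With two further boundedness assumptions, the flexible variant takes $\mathcal O(|\log\epsilon|\epsilon^{-2})$. The related methods of [8] are also analyzed under (1.3).

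The codes tested in [7] generate $B_k$ by the BFGS formula from $B_0=I$ and compute the steps by the Steihaug–Toint method [13, 15]. Nothing in these codes enforces (1.3). Even for convex $f$, the immediate estimate is only $\|B_k\|=\mathcal O(k)$.

For trust-region methods that use function values, Powell [12] showed that linear growth still permits convergence. Complexity under growth conditions is studied in [6, 9]. The sharp bounds of [6] are of order $\epsilon^{-2/(1-p)}$ when $\|B_k\|=\mathcal O(k^p)$ with $p<1$, and are exponential when $p=1$. The examples in these works prescribe the matrices, so they do not show what an actual quasi-Newton update can do.

On convex functions, BFGS is usually regarded as self-correcting. With a Wolfe line search it converges [11], and Ding et al. [5] obtain a sharp rate of order $k^{-1/2}$ for the smallest gradient norm. One might therefore expect convexity to replace (1.3) in [7] at little cost.

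We show that the cost is a doubling of the exponent. As in [7], the size of a problem is measured by the Lipschitz constant and the initial optimality gap.

- **Upper bound (Theorem 1).** For convex $f$ and fixed $n$, AdaTrust with BFGS matrices and Steihaug–Toint steps needs $\mathcal O(\epsilon^{-4})$ gradient evaluations, up to logarithmic factors. This holds for both variants and all parameter values.
- **Lower bound (Theorem 2).** For $n\ge3$, small $b_0$ and small conjugate gradient tolerances, both variants need $\Omega(\epsilon^{-4})$ evaluations on suitable convex functions. The codes of [7] set $b_0=\|g_0\|$, so for them the condition on $b_0$ is met by the choice of $f$.

To our knowledge, neither a polynomial upper bound without (1.3) nor a lower bound above $\epsilon^{-2}$ was known for this method.

Several tools come from earlier work. Trace estimates for BFGS go back to Powell [11]. Prescribing a run and then interpolating an objective is the approach of [3, 4, 10], and we use the convex interpolation theorem of [1, 14]. Our example builds on the golden-ratio cycle of the one-dimensional secant method, which Burdakov, Dai and Huang [2] used for the Barzilai–Borwein method.

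Section 2 states the method and proves the upper bound. Section 3 constructs the slow examples, and Section 4 concludes. Two technical proofs are given in the Appendix.

## 2 Algorithm and an upper bound on its complexity

For a positive definite $B$ and $g\ne0$, the conjugate gradient (CG) method starts from $z_0=0$, $r_0=g$, $p_0=-g$ and sets

$$z_{j+1}=z_j+\frac{\|r_j\|^2}{p_j^TBp_j}p_j,\qquad r_{j+1}=g+Bz_{j+1},\qquad p_{j+1}=-r_{j+1}+\frac{\|r_{j+1}\|^2}{\|r_j\|^2}p_j .$$

With $\mathcal K_j=\operatorname{span}\{g,\dots,B^{j-1}g\}$, we have the standard relations

$$z_j\in\mathcal K_j,\qquad r_j\perp\mathcal K_j,\qquad Bp_j\perp\mathcal K_j,\qquad g^Tp_j=-\|r_j\|^2. \tag{2.1}$$

The norm increases along the polygonal path $z_0,z_1,\dots$ [13]. The *Steihaug–Toint step* with radius $\Delta$ and tolerance $\eta\in[0,1)$ follows this path until it reaches either norm $\Delta$ or a vertex with $\|r_j\|\le\eta\|g\|$.

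We write the BFGS update as

$$\mathcal B(B,d,y)=R(B,d)+\frac{yy^T}{d^Ty},\qquad R(B,d)=B-\frac{Bdd^TB}{d^TBd}.$$

**Algorithm 1. AdaTrust with BFGS matrices and Steihaug–Toint steps [7]**

**Step 0.** The inputs are $x_0$, $0<b_{\min}\le b_0$ and $\alpha\in[0,1)$. Put $B_0=I$, $g_0=\nabla f(x_0)$, $\omega_0=\|g_0\|$ and $k=0$.

**Step 1.** Select $\eta_k\in[0,1)$ and let $d_k$ be the Steihaug–Toint step for (1.2) with this tolerance. Put $x_{k+1}=x_k+d_k$, $g_{k+1}=\nabla f(x_{k+1})$ and $y_k=g_{k+1}-g_k$.

**Step 2.** If $\|g_{k+1}\|\le\alpha\omega_k$, select $b_{k+1}\in[b_{\min},b_k]$ and put $\omega_{k+1}=\|g_{k+1}\|$. Otherwise put $\omega_{k+1}=\omega_k$ and

$$b_{k+1}=b_k+\|g_{k+1}\|^2/b_k. \tag{2.2}$$

**Step 3.** Put $B_{k+1}=\mathcal B(B_k,d_k,y_k)$ if $d_k^Ty_k>0$, and $B_{k+1}=B_k$ otherwise. Increase $k$ and return to Step 1.

**Remark 1** The conservative variant is the case $\alpha=0$. The codes AdaTrust1 and AdaTrust2 of [7, Section 3] are instances of Algorithm 1 with $b_0=\|g_0\|$ and $b_{\min}=\min\{10^{-4},b_0\}$. The tolerances $\eta_k$ are not specified there. We assume exact arithmetic.

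We use the following assumptions.

**A1.** $\nabla f$ is $L$-Lipschitz.

**A2.** $f\ge f_{low}$ on $\mathbb R^n$.

**A3.** $f$ is convex.

A1 and A3 give $\|y_k\|^2\le L\,d_k^Ty_k$. Hence the update is skipped exactly when $y_k=0$, and otherwise the term $y_ky_k^T/d_k^Ty_k$ has norm at most $L$. We call $d_k$ a *gradient step* if $d_k=-g_k/b_k$.

**Lemma 1** *Every step satisfies $-g_k^Td_k\ge\|g_k\|^2/\max\{b_k,\|B_k\|\}$. If $d_k$ is not a gradient step, then $\|B_kd_k\|^2\ge b_k\,d_k^TB_kd_k$.*

*Proof* We drop the index $k$. If $g^TBg\le b\|g\|^2$, then $\|z_1\|\ge\Delta$, so $d=-g/b$ and the claim holds.

Otherwise $d$ lies on the part of the path that starts at $z_1$. By (2.1), $-g^Td\ge-g^Tz_1\ge\|g\|^2/\|B\|$. Since $g^Tr_j=0$ for $j\ge1$, we also have $g^T(g+Bd)=0$. Thus $\|Bd\|\ge\|g\|\ge b\|d\|$, and so $\|Bd\|^2\ge b\,d^TBd$. □

A step that is not a gradient step therefore removes at least $b_k$ from the trace when the matrix is updated. The next lemma will show that consecutive gradient steps cannot build a large eigenvalue.

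**Lemma 2** *Let $B$ be positive definite, let $b>0$, and suppose that $d'=(bI-B)d\ne0$. Then*

$$\|R(B,d')\|\le\max\{\|R(B,d)\|,\,2b\}.$$

*Proof* Let $\Pi$ be the orthogonal projector onto $(B^{1/2}d)^\perp$. The matrix $R(B,d)=B^{1/2}\Pi B^{1/2}$ has the same eigenvalues as $\Pi B\Pi$, so

$$\|R(B,d)\|=\max\{v^TBv:\ \|v\|\le1,\ v\perp B^{1/2}d\}. \tag{2.3}$$

Let $m=\max\{\|R(B,d)\|,2b\}$ and take $v\perp B^{1/2}d'$. Then $(bI-B)v\perp B^{1/2}d$, and (2.3) gives $v^T(B-bI)^2(B-mI)v\le0$. On the other hand,

$$(B-bI)^2(B-mI)-(m-b)^2(B-mI)=(B-mI)^2\big(B+(m-2b)I\big)\succeq0 .$$

Since $m>b$, it follows that $v^T(B-mI)v\le0$. Now apply (2.3) to $d'$. □

For the rest of this section, let $\epsilon\in(0,1)$ and suppose that

$$\|g_k\|>\epsilon\quad\text{for }k=0,\dots,T. \tag{2.4}$$

Split $\{0,\dots,T\}$ into *phases*, starting a new phase at $k+1$ whenever the test in Step 2 succeeds. Let $J$ be the number of phases. The $i$th success gives a gradient norm of at most $\alpha^i\|g_0\|$. Hence, as in [7, Lemma 2], $J=1$ if $\alpha=0$, and $J\le1+\log(\|g_0\|/\epsilon)/|\log\alpha|$ otherwise. Define

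$$\bar b=\max_{k\le T}b_k,\qquad \bar M=\max_{k\le T}\|B_k\|,\qquad S=-\sum_{k=0}^Tg_k^Td_k,\qquad Q=\sum_{k=0}^T\|g_k\|^2 .$$

The letter $C$ denotes constants that depend only on $n$, $L$, $\alpha$, $b_{\min}$, $b_0$ and upper bounds for $\|g_0\|$ and $f(x_0)-f_{low}$.

**Lemma 3** *Under A1, A3 and (2.4), we have $\bar M\le C\big(\bar b+(J^3+S)\epsilon^{-2}\big)$.*

*Proof* Let $\mathcal U=\{k<T:y_k\ne0\}$, and let $\mathcal N$ consist of those $k\in\mathcal U$ for which $d_k$ is not a gradient step. Write $R_k=R(B_k,d_k)$.

If $k<k'$ are consecutive elements of $\mathcal U$, then $B_{k'}=B_{k+1}$ and $g_{k'}=g_{k+1}$. In particular, $\|R_{k'}\|\le\|R_k\|+L$. If neither index is in $\mathcal N$, then $d_{k'}$ is a multiple of

$$-g_{k+1}=-g_k-y_k=(b_kI-B_{k+1})d_k .$$

Since $R(B_{k+1},d_k)=R_k$, Lemma 2 then gives $\|R_{k'}\|\le\max\{\|R_k\|,2\bar b\}$. At most $2|\mathcal N|$ consecutive pairs meet $\mathcal N$, so

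$$\bar M\le1+2\bar b+L+2L|\mathcal N|. \tag{2.5}$$

To bound $|\mathcal N|$, put $\theta=8nLJ$. Within a phase, $b_{k+1}^2\ge b_k^2+2\epsilon^2$. Thus the indices with $b_k<\theta$ form an initial segment of the phase, of length at most $1+\theta^2\epsilon^{-2}$. For each remaining index $k<T$, Lemma 1 gives

$$\mathbf 1_{\mathcal N}(k)\le\frac{\operatorname{tr}B_k-\operatorname{tr}B_{k+1}}{b_k}+\frac L{b_k}\mathbf 1_{\mathcal U}(k).$$

The last term is at most $1/2$ if $k\in\mathcal N$, and at most $-L\epsilon^{-2}g_k^Td_k$ otherwise. Because $b_k$ increases within the phase, summation by parts bounds the sum of the trace terms by $n\bar M/\theta$. Adding over the phases, we get

$$|\mathcal N|\le J\big(1+\theta^2\epsilon^{-2}+2n\bar M/\theta\big)+2LS\epsilon^{-2}. \tag{2.6}$$

When (2.6) is inserted in (2.5), the coefficient of $\bar M$ on the right is $1/2$. The lemma follows. □

**Theorem 1** *Suppose that A1–A3 and (2.4) hold, and let $\lambda=\log(2/\epsilon)$. Then*

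$$T\le C\lambda^2\epsilon^{-4}\quad\text{if }\alpha=0,\qquad\qquad T\le C\lambda^5\epsilon^{-4}\quad\text{if }\alpha\in(0,1).$$

*Proof* At the first index of a phase, $\Delta_k\le\|g_0\|/b_{\min}$. At every other index, (2.2) gives

$$\Delta_k^2=\frac{b_{k-1}(b_k-b_{k-1})}{b_k^2}\le\min\Big\{\frac14,\ \log\frac{b_k}{b_{k-1}}\Big\}.$$

By A1, $\|g_{k+1}\|/b_k\le\Delta_k(1+L/b_{\min})\le C$. Both cases of Step 2 therefore give $b_{k+1}^2\le b_k^2+C\|g_{k+1}\|^2$, so that

$$\bar b^2\le b_0^2+CQ. \tag{2.7}$$

Summing the inequalities $f(x_{k+1})\le f(x_k)+g_k^Td_k+\frac L2\Delta_k^2$, we obtain

$$S\le CJ\big(1+\log(\bar b/b_{\min})\big)\le CJ\log(2+Q). \tag{2.8}$$

Lemmas 1 and 3 give

$$Q\le S\max\{\bar b,\bar M\}\le CS\big(\bar b+(J^3+S)\epsilon^{-2}\big).$$

By (2.7) and Young's inequality, the term containing $\bar b$ is at most $Q/2+C(S+S^2)$. Hence

$$Q\le CS(J^3+S)\epsilon^{-2}. \tag{2.9}$$

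Since $J\le C\lambda$, (2.8) and (2.9) imply $Q\le C\epsilon^{-3}\log^2(2+Q)$, and so $\log(2+Q)\le C\lambda$. Therefore $S\le CJ\lambda$ and

$$T\epsilon^2\le Q\le CJ^2\lambda(J^2+\lambda)\epsilon^{-2}.$$

The two bounds follow from $J=1$ and $J\le C\lambda$, respectively. □

**Corollary 1** *If, in addition, $f$ is strictly convex, then $T=\mathcal O(\epsilon^{-3})$ up to logarithmic factors.*

*Proof* No update is skipped, so every $k<T$ either lies in $\mathcal N$ or gives a gradient step. There are at most $\bar bS\epsilon^{-2}$ gradient steps. Up to logarithmic factors, the preceding proofs give $S=\mathcal O(1)$, $\bar b=\mathcal O(\epsilon^{-1})$ and $|\mathcal N|=\mathcal O(\epsilon^{-2})$. □

## 3 A lower bound on the complexity

In our example, the iterates descend a shallow valley while their first two coordinates nearly repeat a cycle of length four. The radius stays of order $\epsilon$ for about $\epsilon^{-2}$ iterations, and each turn of the cycle adds a constant to one eigenvalue of $B_k$. The iterates are then led to an affine piece of $f$ whose gradient is the corresponding eigenvector. There the matrix is no longer updated, and each step lowers $f$ by only $\mathcal O(\epsilon^4)$.

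We prescribe triples $(x_k,g_k,f_k)$ and obtain the objective by interpolation. The *gaps* between two triples are $D(j,k)$ and $D(k,j)$, where

$$D(j,k)=f_j-f_k-g_k^T(x_j-x_k).$$

**Lemma 4** ([1, Theorem 2.4]; see also [14]) *Suppose that finitely many triples satisfy*

$$D(j,k)\ge\|g_j-g_k\|^2/(2L)\quad\text{for all }j,k. \tag{3.1}$$

*Let $q_k(x)=f_k+g_k^T(x-x_k)+\frac L2\|x-x_k\|^2$. Then the convex envelope $f$ of $\min_kq_k$ has an $L$-Lipschitz gradient, and $f(x_k)=f_k$, $\nabla f(x_k)=g_k$ for all $k$.*

This function is coercive and is bounded below by $\min_k\{f_k-\|g_k\|^2/(2L)\}$.

Along the valley the model will have almost no curvature. The next lemma describes the step in that situation.

**Lemma 5** *Let $A\in\mathbb R^{2\times2}$ be positive definite, let $G$ and $AG$ be linearly independent, and let $\gamma>0$. Put $B=A\oplus0$ and $g=(G,-\gamma)$. Define $s\in\mathbb R^2$ by*

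$$(G+As)^TG=-\gamma^2,\qquad (G+As)^TAG=0, \tag{3.2}$$

*and put $z=\big(s,\ s^T(G+As)/\gamma\big)$. Suppose that $\Delta>\|z\|$ and $\eta\|g\|<\gamma$. If $(\tilde B,\tilde g,\tilde\Delta)\to(B,g,\Delta)$ with $\tilde B$ positive definite, then the corresponding Steihaug–Toint steps with tolerances at most $\eta$ tend to*

$$\big(s,\ \sqrt{\Delta^2-\|s\|^2}\big).$$

*Proof* The space $\mathcal K_2$ of $(B,g)$ projects bijectively onto the first two coordinates, so $B$ is positive definite on it. Every residual has third component $-\gamma$. Hence $z_1,z_2,r_1,r_2,p_2$ are defined and continuous near $(B,g)$, and the residual test fails at $z_1$ and $z_2$.

The relation $r_2\perp\mathcal K_2$ gives (3.2), and $r_2\perp z_2$ then gives $z_2=z$. Since $Bp_2\perp\mathcal K_2$ and $g^Tp_2<0$, the vector $p_2$ is a positive multiple of $e_3$. Thus $p_2^TBp_2=0$. For nearby data, the third segment is therefore long enough to reach the boundary, and its direction tends to $e_3$. □

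The next two lemmas are proved in the Appendix. The first is the core of the construction. It provides a bounded orbit of the planar iteration (3.2) that is consistent with convexity and has linearly growing matrices.

**Lemma 6** *There exist $\gamma\in(0,1)$, $L_0>0$, planar triples $(X_l,G_l,F_l)$ and positive definite matrices $A_l$, $l\ge0$, with the following properties, where $s_l=X_{l+1}-X_l$.*

*(a) $G_l$ and $A_lG_l$ are linearly independent, and $s_l$ solves (3.2) for $(A_l,G_l)$. Moreover, $s_l^T(G_{l+1}-G_l)>0$ and $A_{l+1}=\mathcal B(A_l,s_l,G_{l+1}-G_l)$.*

*(b) The triples converge along each residue class modulo 4. The vectors $A_ls_l$ are bounded, and $\inf_l s_l^TA_ls_l>0$.*

*(c) $A_0\preceq\frac12I$ and $A_l=\Lambda_le_2e_2^T+\mathcal O(1)$, where $\Lambda_l/(l+1)$ lies between two positive constants.*

*(d) For $l\ne l'$, both gaps between triples $l$ and $l'$ strictly exceed $\|G_l-G_{l'}\|^2/(2L_0)$.*

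Fix such an orbit. We call $\big((X_l,0),(G_l,-\gamma),F_l\big)$ the *base triples*, and we put

$$g_*=(G_0,-\gamma),\qquad B_*=(A_0\oplus0)+\frac{g_*g_*^T}{4\|g_*\|^2},\qquad w_*=\frac{4\|g_*\|^2}{\gamma}.$$

Then $0\prec B_*\prec I$ and $-B_*^{-1}g_*=w_*e_3$. The second lemma connects the identity matrix to $B_*$.

**Lemma 7** *There exist triples $(x_k,g_k,f_k)$ in three variables and positive definite matrices $B_k$, $1\le k\le7$, such that $B_1=I$, $B_7=B_*$, triple 7 is the base triple with $l=0$, and for $k\le6$*

$$\begin{gathered}d_k\equiv x_{k+1}-x_k=-B_k^{-1}g_k,\qquad d_k^Ty_k>0,\qquad B_{k+1}=\mathcal B(B_k,d_k,y_k),\\ f_{k+1}-f_k=\tfrac12(g_k+g_{k+1})^Td_k .\end{gathered} \tag{3.3}$$

*Moreover:*

*(a) $g_2=\nu g_1$ for some $\nu\in(0,1)$, and $e_3^Tg_k\le-2\gamma$ for $k\le6$.*

*(b) Both gaps between any of the first six triples and any other of them, or any base triple, are at least 2.*

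*(c) $f_1\ge2+\max\{f_2,\dots,f_6,\sup_lF_l\}$.*

We now fix two absolute constants. Choose $\beta\in(0,\gamma/2]$ such that

- $2\beta$ is smaller than every eigenvalue of $B_1,\dots,B_7$;
- $\gamma/\beta\ge\|z\|+2$ for all the vectors $z$ that Lemma 5 associates with the pairs $(A_l,G_l)$.

These vectors are bounded by Lemma 6(b). Choose $\eta_*\in(0,1/2]$ such that

- $\eta_*\sup_l\|(G_l,-\gamma)\|<\gamma$;
- $\eta_*$ is smaller than each nonzero relative residual $\|r_j\|/\|g_k\|$ produced by CG on $(B_k,g_k)$, $2\le k\le7$.

Our assumption on the algorithm is the following.

**A4.** The selections in Steps 1 and 2 are deterministic functions of the past of the run, $b_0\le\beta/2$, and $\eta_k\le\eta_*$ whenever $\|g_k\|$ is below some fixed positive threshold.

The condition on $\eta_k$ holds for $\eta_k=0$, for small constant tolerances, and for the usual forcing rules such as $\eta_k=\min\{1/2,\|g_k\|^{1/2}\}$.

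**Theorem 2** *Let $n\ge3$ and $\alpha\in[0,1)$, and suppose that A4 holds. There are positive constants $L$, $C_f$ and $c$ with the following property. For every sufficiently small $\epsilon>0$, there exist a coercive convex function $f:\mathbb R^n\to\mathbb R$ with $L$-Lipschitz gradient and a point $x_0$ such that*

$$\|\nabla f(x_0)\|=b_0,\qquad f(x_0)-\min f\le C_f,$$

*and Algorithm 1 satisfies $\|\nabla f(x_k)\|>\epsilon$ for all $k\le c\,\epsilon^{-4}$.*

*Proof* It suffices to treat $n=3$. For larger $n$, add half the squared norm of the remaining variables and start them at zero. Put

$$\sigma=8\epsilon/\gamma,\qquad \delta=\min\{\gamma/2,\ b_{\min}/4\},\qquad h=\gamma-\delta .$$

We work in scaled variables, so that the actual triples are $(\sigma x_k,\sigma g_k,\sigma^2f_k)$. The step and the BFGS update keep their form under this scaling, and only (2.2) changes. We write $w_k=e_3^Tx_k$. Constants in this proof may depend on $b_0$ and $b_{\min}$, but not on $\epsilon$.

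All gradients prescribed for $k\ge1$ will satisfy $\gamma/4\le\|g_k\|\le\Gamma$, with an absolute constant $\Gamma$. The actual gradient norms then exceed $\epsilon$, and $\eta_k\le\eta_*$ for $k\ge1$ when $\epsilon$ is small.

The numbers $\Phi_l=F_l+h\,e_2^TX_l$ converge along each residue class modulo 4. Choose a class with the least limit, and let $N$ be its largest element with $(2N+8)\Gamma^2\sigma^2\le b_0b_{\min}$. Then $N$ is of order $\epsilon^{-2}$, and Step 2 gives

$$b_{\min}\le b_k\le b_0+k\Gamma^2\sigma^2/b_{\min}\le\beta\quad\text{for }k\le2N+8. \tag{3.4}$$

For large $N$ we also have

$$\Phi_l-\Phi_N\ge-\delta(N-l)\quad\text{for }0\le l<N. \tag{3.5}$$

Indeed, the left side is at least $-\delta$ beyond a fixed index, and it is bounded for the finitely many earlier indices.

**Stage I: entering the valley.** Take the data of Lemma 7. Put $\ell=b_0/\sigma$, $g_0=\ell g_1/\|g_1\|$ and $B_0=I$. Replace $g_1$ by $\vartheta g_1$, where $\vartheta=1+o(1)$ solves

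$$(1-\vartheta\|g_1\|/\ell)(1-\nu/\vartheta)=1-\nu .$$

Such a solution exists for large $\ell$ by the implicit function theorem, and it exceeds 1.

Full quasi-Newton steps at $k=0,1$ change only the eigenvalue of the matrix in the direction $g_0$, multiplying it by the two factors on the left. They therefore produce the matrix $B_2$ of Lemma 7. Define $x_1,f_1,x_0,f_0$ backwards by (3.3). Triple 1 changes by $o(1)$, so Lemma 7(b) and (c) remain valid with 1 in place of 2.

For $k=0,1$, the gradient is an eigenvector of $B_k$, so the tolerance plays no role. By (3.4) and the choice of $\beta$ and $\eta_*$, Algorithm 1 takes the full step $-B_k^{-1}g_k$ for $0\le k\le7$. In particular, $x_8=(X_0,w_*)$.

**Stage II: growth of the matrix.** Let $m=N+8$ and $\bar g=-h(0,1,1)$. For a small $\mu>0$, to be fixed below, prescribe

$$g_k=(G_l,-\gamma+\mu),\qquad f_k=F_l-(\gamma-\mu)w_k-\tfrac12\mu w_*\qquad(k=8+l,\ 0\le l<N),$$

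$$g_m=\bar g,\qquad f_m=F_N-\gamma w_m+\delta/2 .$$

Then $B_8=A_0\oplus(\mu/w_*)$. Both gaps between triples 7 and 8 equal $\mu w_*/2$, so this pair satisfies (3.1) with $L_0$ when $\mu\le L_0w_*$.

Keep $N$ fixed and let $\mu\to0$. By Lemma 5, Lemma 6(a) and induction, the run up to index $m$ tends to a limit in which

$$x_{8+l}=(X_l,w_{8+l})\quad(l\le N),\qquad B_{8+l}=A_l\oplus0\quad(l<N),$$

and $2\le w_{k+1}-w_k\le\Gamma/b_{\min}$ for $8\le k<m$. Lemma 5 allows the radii to vary. By compactness, the convergence is therefore uniform over all choices of $b_k\in[b_{\min},\beta]$ and $\eta_k\le\eta_*$.

In the limit, the gaps are as follows.

- Among the indices $7,\dots,m-1$, apart from the pair $\{7,8\}$, they are the planar gaps of Lemma 6(d).
- For $1\le j\le6$ and $7\le k<m$, $D(j,k)$ equals the corresponding gap with a base triple. The gap $D(k,j)$ exceeds its base value by $w_k(-\gamma-e_3^Tg_j)\ge0$. Both are at least 1.
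- For $1\le j\le6$, we likewise have $D(m,j)\ge1$, and $D(j,m)=\delta w_m+\mathcal O(1)\ge1$.
- For $7\le k<m$ with planar index $l$, $D(m,k)$ is a planar gap plus $\delta/2$. By (3.5),
$$D(k,m)=\Phi_l-\Phi_N+\delta(w_m-w_k)-\delta/2\ge\delta/2 .$$

Thus $d_{m-1}^Ty_{m-1}=D(m,m-1)+D(m-1,m)$ lies between $\delta$ and a constant. Moreover, $e_3^TB_me_3=\delta^2/d_{m-1}^Ty_{m-1}$ in the limit.

We now fix $\mu\le\min\{\delta/2,L_0w_*\}$ so small that the finitely many strict inequalities in the first item persist and the other listed gaps are at least $\delta/4$. By Lemma 6(b) and (c), we can also require that the first two coordinates of the iterates remain bounded and that

$$B_m=\Lambda e_2e_2^T+\mathcal O(1),\qquad c_0\le e_3^TB_me_3\le2\delta, \tag{3.6}$$

where $\Lambda=\Lambda_{N-1}$ is of order $N$ and $c_0>0$ is a constant.

**Stage III: leaving the cycle.** Let $m'=m+N$ and $\bar a(x)=f_m+\bar g^T(x-x_m)$. Prescribe $g_k=\bar g$ and $f_k=\bar a(x_k)$ for $m\le k<m'$. Then $B_k=B_m$ for these indices. By (3.6), CG on $(B_m,\bar g)$ gives

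$$z_1=\mathcal O(1/N),\qquad r_1=h(0,1,-1)+\mathcal O(1/N),\qquad p_1=2he_3+\mathcal O(1/N).$$

The residual test fails at $z_1$. The second segment has length

$$(1+o(1))\,\frac{h}{e_3^TB_me_3}\ge(2-o(1))\frac h{b_{\min}},$$

whereas $1\le\Delta_k\le\sqrt2\,h/b_{\min}$. Hence

$$d_k=\Delta_ke_3+\mathcal O(1/N)\qquad(m\le k<m'). \tag{3.7}$$

In particular, the first two coordinates remain bounded.

Gaps within this stage vanish, as (3.1) permits. For $1\le j<m$, we have $D(j,k)=D(j,m)$. Since $e_3^T(\bar g-g_j)\ge\delta/2$, each step (3.7) increases $\bar a(x)-f_j-g_j^T(x-x_j)$ by at least $\delta/4$. Thus $D(k,j)\ge\delta/4$ throughout the stage, and

$$\bar a(x_{m'})-f_j-g_j^T(x_{m'}-x_j)\ge\delta N/4\qquad(1\le j<m). \tag{3.8}$$

**Stage IV: slow progress.** Let $g$ range over the closed ball with center $-\frac h2e_2$ and radius $h/4$. By (3.7),

$$(g-\bar g)^Td_k\ge h/2\qquad(m\le k<m'). \tag{3.9}$$

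For $d=d_{m'-1}$, (3.6) and (3.7) give $B_md=\mathcal O(1)$ and $d^TB_md\ge c_0/2$. Hence, uniformly on the ball,

$$\mathcal B(B_m,d,g-\bar g)=\Lambda e_2e_2^T+\mathcal O(1).$$

The largest eigenvalue of this matrix is simple. It has a unit eigenvector $e(g)=e_2+\mathcal O(1/N)$ that depends continuously on $g$. By Brouwer's theorem, the ball contains a point $\hat g$ with $\hat g=-\frac h2e(\hat g)$.

For a constant $c_1>0$ and $m'\le k\le m'+c_1N^2$, prescribe

$$g_k=\hat g,\qquad f_k=\bar a(x_{m'})+h/4+\hat g^T(x_k-x_{m'}).$$

The matrix stays equal to $B_{m'}$, and $\hat g$ is an eigenvector with eigenvalue $\hat\Lambda=\Lambda+\mathcal O(1)$. Therefore $d_k=-\hat g/\max\{b_k,\hat\Lambda\}$, whatever the value of $b_k$. It follows that

$$x_k=x_{m'}+t_k\,e(\hat g),\qquad 0\le t_k\le c_1hN^2/(2\hat\Lambda).$$

Choose $c_1$, independently of $N$, so that $2\Gamma t_k\le\delta N/8$.

Gaps within this stage vanish. Let $k\ge m'$. For $m\le j<m'$, we use (3.9) and $(\hat g-\bar g)^Te(\hat g)=h/2+\mathcal O(1/N)$ to get

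$$D(k,j)=\tfrac h4+t_k(\hat g-\bar g)^Te(\hat g)\ge\tfrac h4,\qquad D(j,k)=-\tfrac h4+(\hat g-\bar g)^T(x_{m'}-x_j)\ge\tfrac h4 .$$

For $1\le j<m$, (3.8) gives $D(k,j)\ge\delta N/8$, while

$$D(j,k)=D(j,m)-\tfrac h4+(\hat g-\bar g)^T(x_{m'}-x_j)\ge hN/2-\mathcal O(1).$$

**Interpolation.** Every pair of indices $j,k\ge1$ now either satisfies (3.1) with $L_0$ or has both gaps above a positive constant. Since $\|g_j-g_k\|\le2\Gamma$, (3.1) holds for all these pairs with some $L\ge8$ that does not depend on $\epsilon$.

It remains to check the index 0. We have $x_0=x_1+g_0$ and $f_0=f_1+\frac12(g_0+g_1)^Tg_0$. For $j\ge1$, this gives

$$D(0,j)=D(1,j)+\tfrac12(g_0+g_1)^Tg_0-g_j^Tg_0,$$

$$D(j,0)=D(j,1)-(g_0-g_1)^T(x_j-x_1)+\tfrac12(g_0-g_1)^Tg_0 .$$

By construction $f_j\le f_1$, so $g_1^T(x_j-x_1)=f_j-f_1-D(j,1)\le0$. Also, $g_0-g_1$ is a positive multiple of $g_1$. For large $\ell$, both gaps are therefore at least $\ell^2/4\ge\|g_0-g_j\|^2/16$.

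Let $\tilde f$ be the function given by Lemma 4 and put $f(x)=\sigma^2\tilde f(x/\sigma)$. This function is convex and coercive, and its gradient is $L$-Lipschitz. Since the algorithm is deterministic, it reproduces the prescribed run from $\sigma x_0$. The initial gradient has norm $\sigma\ell=b_0$.

All prescribed values lie between $-\mathcal O(N)$ and $\mathcal O(\ell^2)$. The initial optimality gap is thus $\sigma^2\mathcal O(N+\ell^2)=\mathcal O(1)$. Finally, the gradient norm exceeds $\epsilon$ for at least $c_1N^2\ge c\,\epsilon^{-4}$ iterations. □

Theorems 1 and 2 together determine the exponent.

**Corollary 2** *Fix $n\ge3$, suppose that A4 holds, and let $L$ and $C_f$ be at least the constants of Theorem 2. Let $W(\epsilon)$ be the largest number of gradient evaluations that Algorithm 1 needs to reach $\|g_k\|\le\epsilon$, over all problems satisfying A1–A3 with $f(x_0)-f_{low}\le C_f$ and $\|\nabla f(x_0)\|=b_0$. Then, for both variants,*

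$$\lim_{\epsilon\to0}\frac{\log W(\epsilon)}{\log(1/\epsilon)}=4 .$$

**Remark 2** By Remark 1, Theorem 2 applies to AdaTrust1 and AdaTrust2 with any tolerance rule allowed by A4. We have not computed $\beta$ or $\eta_*$, and $\beta/2$ may be smaller than $10^{-4}$. The formulas defining both codes remain meaningful in that case.

**Remark 3** The function in Theorem 2 depends on $\epsilon$, and $\max_k\|B_k\|$ reaches order $\epsilon^{-2}$ along its run. There is thus no conflict with [7], where the constants depend on $M$. The distance from $x_0$ to the minimizers also grows as $\epsilon\to0$, so Theorem 2 does not address bounds stated in terms of that distance.

## 4 Conclusion

We have determined, up to logarithmic factors, the worst-case complexity on smooth convex problems of AdaTrust with BFGS matrices and Steihaug–Toint steps. In fixed dimension, both variants need at most order $\epsilon^{-4}$ gradient evaluations, up to these factors. In three or more variables this order is attained when $b_0$ and the inner tolerances are small. The $\mathcal O(\epsilon^{-2})$ bound of [7] therefore cannot be freed of hypothesis (1.3), even for BFGS matrices on convex functions. A safeguard that enforces (1.3), such as resetting $B_k$ when its norm exceeds a threshold, changes the worst-case exponent.

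By Corollary 1, skipped updates are essential for the exponent 4. We do not know the exact exponent for strictly convex functions or for two variables, nor whether the logarithms in Theorem 1 are needed.

## Appendix

### Proof of Lemma 6

Let $\varphi=(1+\sqrt5)/2$ and $E=\operatorname{diag}(-1,1)$. Define sequences of period four by $P_{l+2}=EP_l$, $Q_{l+2}=EQ_l$ and

$$P_0=\Big(-\frac{\varphi^2}2,0\Big),\quad Q_0=(-1,\varphi^2),\qquad P_1=\Big(-\frac1{2\varphi},0\Big),\quad Q_1=\Big(-\frac1\varphi,-\frac1{\varphi^2}\Big).$$

Note that $P_1=P_0+e_1$ and $P_l^TQ_l>0$. We construct an orbit with $(X_l,G_l)$ close to $(P_l,Q_l)$.

**One iteration.** Write

$$A=A(c,a,\tau)=\begin{pmatrix}c&a\\a&1/\tau\end{pmatrix},\qquad G=(u,v),\qquad s=(\xi,\tau\nu).$$

Then $As=(c\xi+\tau a\nu,\ a\xi+\nu)$ and $\tau AG=(\tau(cu+av),\ v+\tau au)$. After its second equation is multiplied by $\tau$, (3.2) becomes a linear system for $(\xi,\nu)$ with polynomial coefficients. If $cuv\ne0$, this system is nonsingular at $\tau=0$, and $G$ and $\tau AG$ are independent there.

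If the next gradient is $(u_+,v_+)$, the updated matrix is $A(c_+,a_+,\tau_+)$ with $1/\tau_+=1/\tau+\kappa$. The quantities $\xi,\nu,c_+,a_+,\kappa$ and $\tau_+=\tau/(1+\tau\kappa)$ are rational functions of the data and of $\gamma$. They are regular at $\gamma=\tau=0$ when $cuv(u_+-u)\ne0$, and there

$$\begin{gathered}\xi=-\frac uc,\qquad \nu=-v-a\xi,\qquad c_+=\frac{u_+-u}\xi,\qquad a_+=a+\frac{v_+}\xi,\\ s^TAs=c\xi^2,\qquad s^Ty=\xi(u_+-u),\qquad \kappa=\frac{(v_+-v)^2}{s^Ty}-\frac{v^2}{s^TAs}.\end{gathered} \tag{A.1}$$

**Two iterations.** Start from $A(1,a,\tau)$ and use the successive gradients $Q_0$, $(u,v)$ and $\chi EQ_0$. Denote the two steps by $s^0,s^1$ and the final matrix by $A(c',a',\tau')$. Put

$$s^0+s^1=(U,\tau V),\qquad K=1/\tau'-1/\tau .$$

For $\gamma=\tau=0$ and $\chi=1$, (A.1) gives $s^0=e_1$ and $s^1=\xi_1e_1$, where $\xi_1=-u/(1+u)$. It also gives

$$c'=u-\frac1u,\qquad a'=a+v+\frac{\varphi^2}{\xi_1},\qquad V=-\varphi^2-(a+v)(1+\xi_1).$$

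We impose the equations

$$c'=1,\qquad a'=-a. \tag{A.2}$$

They hold for $u=-1/\varphi$, which gives $\xi_1=\varphi$, and $v=-\varphi-2a$. Their Jacobian with respect to $(u,v)$ is triangular, with diagonal entries $1+\varphi^2$ and 1. Hence (A.2) defines $(u,v)$ as an analytic function of $\zeta=(\gamma,\tau,\chi,a)$ near $\zeta_*=(0,0,1,-1/\varphi)$. The quantities $s^0,s^1,U,V,K$ then become analytic functions of $\zeta$ as well.

At $\zeta_*$ we have $(u,v)=Q_1$ and $U=\varphi^2$. Both steps have $s^TAs=1$, their values of $s^Ty$ are $\varphi^{-2}$ and $\varphi^2$, and $|v_+-v|=3$ in each. Therefore

$$K(\zeta_*)=9(\varphi^2+\varphi^{-2})-(\varphi^4+\varphi^{-4})=27-7=20 .$$

Moreover, $V(0,0,1,a)=\varphi^2(a+1/\varphi)$. For each small $\gamma>0$, the implicit function theorem thus provides $a=-1/\varphi+\mathcal O(\gamma)$ such that

$$V(\gamma,0,1,a)=0. \tag{A.3}$$

We use this value of $a$ from now on.

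**The orbit.** Below, implied constants are independent of $\gamma$ and $j$, and $\gamma$ is taken sufficiently small. Put

$$t_j=\frac1{j+\gamma^{-2}},\qquad \rho_j=1+\frac{t_j}\gamma,\qquad \tau_0=\frac{t_0}{20},$$

and define recursively

$$\zeta_j=\Big(\frac\gamma{\rho_j},\ \tau_j,\ \frac{\rho_{j+1}}{\rho_j},\ a\Big),\qquad \frac1{\tau_{j+1}}=\frac1{\tau_j}+K(\zeta_j).$$

By induction, $\zeta_j=\zeta_*+\mathcal O(\gamma)$, $10\le K(\zeta_j)\le30$ and $t_j/30\le\tau_j\le t_j/10$. Since $t_j\le\gamma^2$, we also have

$$\rho_j-\rho_{j+1}=\frac{t_j^2}\gamma\big(1+\mathcal O(\gamma^2)\big),\qquad \zeta_{j+1}-\zeta_j=\mathcal O(t_j^2),\qquad \zeta_j-(\gamma,0,1,a)=\mathcal O(t_j). \tag{A.4}$$

In particular, (A.3) gives $\tau_jV(\zeta_j)=\mathcal O(t_j^2)$.

Set $X_0=P_0$ and

$$\begin{gathered}A_{2j}=E^jA(1,a,\tau_j)E^j,\qquad G_{2j}=\rho_jE^jQ_0,\qquad G_{2j+1}=\rho_jE^j(u,v)(\zeta_j),\\ s_{2j+i}=\rho_jE^js^i(\zeta_j)\quad(i=0,1).\end{gathered}$$

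Let $A_{2j+1}$ be the intermediate BFGS matrix. System (3.2) is invariant under reflection by $E$ and under a common scaling of $(G,s,\gamma)$. The BFGS update commutes with the reflection and is unaffected by the scaling. Together with (A.2), this proves (a). The preceding estimates also give the claims about $A_ls_l$ and $s_l^TA_ls_l$ in (b), and the growth statement in (c).

Put $\lambda_{2j}=\lambda_{2j+1}=2t_j^2/\gamma$. We claim that

$$X_l-X_{l+4}=\lambda_l\big(P_l+\mathcal O(\gamma)\big),\qquad G_l-G_{l+4}=\lambda_l\big(Q_l+\mathcal O(\gamma)\big). \tag{A.5}$$

By (A.4), the first component of $E^j(X_{2j+4}-X_{2j})$ is

$$\rho_jU(\zeta_j)-\rho_{j+1}U(\zeta_{j+1})=\lambda_{2j}\big(\varphi^2/2+\mathcal O(\gamma)\big).$$

Its second component is $\mathcal O(t_j^2)=\lambda_{2j}\mathcal O(\gamma)$. This proves the first relation for even $l$. For any fixed analytic function $\psi$, (A.4) also gives

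$$\rho_j\psi(\zeta_j)-\rho_{j+2}\psi(\zeta_{j+2})=\lambda_{2j}\big(\psi(\zeta_*)+\mathcal O(\gamma)\big).$$

Taking $\psi=s^0$ yields the first relation for odd $l$. Taking $\psi=Q_0$ and $\psi=(u,v)$ yields the second.

Since $\sum_l\lambda_l=\mathcal O(\gamma)$, the pairs $(X_l,G_l)$ converge along each residue class and equal $(P_l,Q_l)+\mathcal O(\gamma)$.

**Function values.** The first components of $P_0,P_1,P_3,P_2$ are strictly increasing, and so are those of $Q_0,Q_1,Q_3,Q_2$. Hence some strictly convex differentiable function of one variable has slope $e_1^TQ_l$ at $e_1^TP_l$. Let $F_0,\dots,F_3$ be its values at these points, and define

$$F_{l+4}=F_l+\tfrac12(G_l+G_{l+4})^T(X_{l+4}-X_l).$$

Along each class, these values converge and vary by $\mathcal O(\gamma)$. For small $\gamma$, gaps between different classes are therefore bounded below by a positive constant.

Now let $l<l'$ lie in the same class. Write $\delta X_i=X_i-X_{i+4}$ and $\delta G_i=G_i-G_{i+4}$, with indices running over $l,l+4,\dots,l'-4$. The two gaps are

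$$\frac12\sum_i\delta G_i^T\delta X_i+\sum_{i<i'}\delta G_{i'}^T\delta X_i\qquad\text{and}\qquad\frac12\sum_i\delta G_i^T\delta X_i+\sum_{i>i'}\delta G_{i'}^T\delta X_i .$$

By (A.5), $\delta G_{i'}^T\delta X_i\ge\frac12\lambda_i\lambda_{i'}P_l^TQ_l$. Each gap is thus at least $\frac14P_l^TQ_l(\sum_i\lambda_i)^2$, whereas $\|G_l-G_{l'}\|\le2\|Q_l\|\sum_i\lambda_i$. This proves (d).

Finally, fix $\gamma$. Multiply all $X_l$ and $F_l$ by a large constant and divide all $A_l$ by it. This preserves the properties already proved and gives $A_0\preceq\frac12I$. □

### Proof of Lemma 7

A full step $d=-B^{-1}g$ followed by a gradient $g_+$ produces the matrix

$$B-\frac{gg^T}{g^TB^{-1}g}+\frac{(g-g_+)(g-g_+)^T}{(g-g_+)^TB^{-1}g}. \tag{A.6}$$

This expression is invariant under a common scaling of $g$ and $g_+$. If $g_+=\nu g$ with $0\le\nu<1$, its last denominator is positive and it equals $B-\nu gg^T/g^TB^{-1}g$.

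Choose an orthonormal basis $o_1,o_2,o_3$ such that $e_3^T(I-B_*)^{1/2}o_i<0$ for each $i$. Let $Z$ range over a small closed ball of symmetric matrices centered at $B_*$, on which $0\prec Z\prec I$ and these inequalities persist. Define

$$n_i=(I-Z)^{1/2}o_i,\qquad Z_0=I,\qquad Z_i=Z_{i-1}-n_in_i^T,\qquad \nu_i=n_i^TZ_{i-1}^{-1}n_i .$$

Then $Z_3=Z$, every $Z_i$ is positive definite, and hence $\nu_i\in(0,1)$. For large $t$, prescribe

$$g_{2i-1}=t^{4-i}n_i,\qquad g_{2i}=\nu_it^{4-i}n_i\quad(i=1,2,3),\qquad g_7=g_* .$$

Start from $B_1=I$ and take full steps. By (A.6), all updates have $d_k^Ty_k>0$ for large $t$. Moreover, $B_{2i}$ and $B_{2i+1}$ tend to $Z_i$ as $t\to\infty$, uniformly on the ball.

For large $t$, the continuous map $Z\mapsto Z+B_*-B_7$ therefore sends the ball into itself. By Brouwer's theorem it has a fixed point, at which $B_7=B_*$. These fixed points tend to $B_*$ as $t\to\infty$. Define the points and values backwards from triple 7 by (3.3). Part (a) holds for large $t$.

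To prove (b) and (c), fix $i$. Divide all points and gradients by $t^{4-i}$ and all values by its square. As $t\to\infty$, the triples with index above $2i$ and all base triples tend uniformly to $(0,0,0)$.

Let $v=Z_{i-1}^{-1}n_i$, evaluated at $Z=B_*$. Since $Z_i^{-1}n_i=v/(1-\nu_i)$, the scaled points $x_{2i}$ and $x_{2i-1}$ tend to $\nu_iv/(1-\nu_i)$ and $v/(1-\nu_i)$. The three limit points, starting with the origin, lie in increasing order along $v$. Their directional slopes are $0<\nu_i^2<\nu_i$.

By (3.3), the limit values are those of the function whose derivative interpolates these slopes piecewise linearly. That function is increasing and strictly convex, so all gaps between the three limit triples are positive. Undoing the scaling proves (b) for large $t$, and the case $i=1$ gives (c). □
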